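# Understanding What Mutual Information Certifies Under Distribution Shifts: A Communication-Complexity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Effective mutual information (EMI) has been proposed as a substitute for judge scores when evaluating multimodal language models under distribution shift. We determine what stability of EMI implies about optimally decoded judge scores, for every bounded judge and with no other assumption on the model. Stability under mild shifts certifies a family of judges, uniformly over all alphabets, **if and only if** the best achievable score can be estimated from a bounded number of one-bit messages. For uniformly learnable families, testing every shift certifies no additional family. We also find the precision required. For judges with $k$ answers, EMI precision $\exp(-\Theta(\sqrt k))$ is necessary and sufficient for a small constant score gap. For channels with $n$ inputs whose mutual informations always agree within $\varepsilon$, the largest possible Le Cam distance is $\Theta(\min\{1,n/\log(1/\varepsilon)\})$.

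## 1. Introduction

Open-ended responses of multimodal large language models (MLLMs) are usually graded by a judge (Zheng et al., 2023). Oh et al. (2025) proposed an information-theoretic alternative. Their EMI is the mutual information between query and model response, minus the same quantity for reference responses. They measure robustness by the change in EMI under a shift, and report that EMI correlates with judge scores across 61 shift scenarios.

For EMI to replace a judge, good behavior of EMI must force good judge scores. The connection proposed by Oh et al. assumes that the model is already close to the reference in KL divergence, and it concerns only the log-likelihood reward. This leaves the main question open:

> ***If a model's EMI is stable under distribution shifts, which judge scores are guaranteed, and at what precision?***

In classical terms, we are asking when Shannon information determines the value of information in a decision problem. The answer is governed by communication complexity. Our contributions are as follows.

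- For every judge, we determine the worst score gap compatible with stable EMI, up to a polynomial change in precision (Theorem 4.2).
- We characterize the certifiable families of judges by one-bit communication (Theorem 4.4).
- We find the sharp precision in terms of the number of answers (Theorem 4.5) and the number of query types (Theorem 4.6).
- We show that accuracy is certifiable over any number of labels, that embedding-based retrieval is not, and that shifting images and texts independently is insufficient (Section 5).

## 2. Preliminary

**Channels and shifts.** Query and response sets are finite, and logarithms are natural. The letters $c,C$ denote positive absolute constants. The model $W(y|x)$ and the reference $V(y|x)$ are channels on a query set $\mathcal X$. The in-distribution query law $P$ has full support. A *shift* replaces $P$ by another law $Q$ and keeps both channels fixed. It is *mild* if $P/2\le Q\le 3P/2$.

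Write $I(Q,W)$ for the mutual information of $W$ with input law $Q$. Following Oh et al., set
$$\mathrm{EMI}(Q)=I(Q,W)-I(Q,V),\qquad \mathrm{EMID}(P,Q)=\mathrm{EMI}(P)-\mathrm{EMI}(Q).$$

**Judges.** A judge is a function $r:\mathcal Z\times\mathcal A\to[0,1]$. The finite set $\mathcal Z$ contains the *query types*, which record what the judge reads from a query. The answer set $\mathcal A$ is finite, or compact with $r$ continuous. An *instance* for $r$ consists of $(\mathcal X,P,W,V)$ and a type map $\tau:\mathcal X\to\mathcal Z$.

**Definition 2.1 (Score gap).** The decoded score is
$$S_r(P,W)=\max_{g:\mathcal Y\to\mathcal A}\mathbb E\,r(\tau(X),g(Y)),\qquad X\sim P,\quad Y\sim W(\cdot|X).$$
The *gap* of an instance is $|S_r(P,W)-S_r(P,V)|$.

For a distribution $p$ in the simplex $\Delta(\mathcal Z)$, let
$$v_r(p)=\max_a\sum_z p(z)r(z,a).$$
Then $S_r(P,W)=\mathbb E\,v_r(p_Y)$, where $p_Y$ is the posterior law of $\tau(X)$ given $Y$.

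## 3. Motivation

**Decoding is necessary.** Permuting the model's responses changes no mutual information, but can turn correct answers into wrong ones. A guarantee based on EMI alone must therefore allow decoding. Our lower bounds hold even with this allowance.

**Two-sided stability is necessary.** Let $V$ be a binary symmetric channel with crossover probability $0.11$. Let $W$ be the erasure channel of equal capacity, and let $P$ be uniform. Then $\mathrm{EMI}(P)=0$ and $\mathrm{EMI}(Q)\ge0$ for every $Q$ (Nair, 2010). Thus EMI never drops. Yet the model's accuracy is about $0.75$, against $0.89$ for the reference.

**Our position.** We assume only two-sided stability and ask for the worst gap.

**Definition 3.1 (Certification).**

- $\omega_r(\varepsilon)$ is the supremum of the gap over instances with $|\mathrm{EMID}(P,Q)|\le\varepsilon$ for all mild $Q$.
- $\omega_r^{\rm all}(\varepsilon)$ is the supremum of the gap over instances with $|\mathrm{EMI}(Q)|\le\varepsilon$ for all $Q$.

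A family $\mathcal R$ of judges is *certified by mild shifts* if $\sup_{r\in\mathcal R}\omega_r(\varepsilon)\to0$ as $\varepsilon\to0$. Certification *by all shifts* is defined in the same way with $\omega_r^{\rm all}$.

Clearly $\omega_r^{\rm all}(\varepsilon)\le\omega_r(2\varepsilon)$. Neither definition limits the number of queries, the vocabulary or the response length.

## 4. Information-theoretic Analysis of the Score Gap

We first treat a single judge, then families of judges, and then the required precision. All proofs are in the appendix.

### 4.1 A Two-Sided Bound for Every Judge

**Definition 4.1 (Weight).** A *product of degree $d\ge0$* is a function $p\mapsto\prod_{i=1}^d\langle u_i,p\rangle$ with $u_i:\mathcal Z\to[-1,1]$. The *weight* $\|f\|_*$ of a polynomial $f$ on $\Delta(\mathcal Z)$ is the infimum of $\sum_j|c_j|2^{d_j}$ over representations $f=\sum_jc_j\Pi_j$, where $\Pi_j$ is a product of degree $d_j$. Define
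$$\kappa_r(\eta)=\inf\big\{\|v_r-\ell-f\|_\infty+\eta\|f\|_*:\ \ell\text{ affine},\ f\text{ polynomial}\big\}.$$

Weight is subadditive and submultiplicative.

**Theorem 4.2.** *For every judge $r$ and every $0<\varepsilon\le1$,*
$$2\kappa_r(\varepsilon/3)\ \le\ \omega_r(\varepsilon)\ \le\ 2\kappa_r(\varepsilon^{1/14}).$$

> **Implication.** Stable EMI controls exactly those scores whose value function is close to a polynomial of small weight.

### 4.2 Characterizing Certifiable Judges via Communication

**Definition 4.3 (One-bit complexity).** Each of $N$ players holds one independent sample from an unknown $p\in\Delta(\mathcal Z)$. Using public randomness, each sends one bit to a referee, who outputs $\hat v\in[0,1]$. Let $N_r(\delta)$ be the least $N$ for which some protocol achieves $\mathbb E|\hat v-v_r(p)|\le\delta$ for every $p$.

Let $\hat p_m$ be the empirical law of $m$ samples from $p$, and put
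$$b_r(m)=\sup_p\big[\mathbb E\,v_r(\hat p_m)-v_r(p)\big].$$
Call $\mathcal R$ *uniformly learnable* if $\sup_{r\in\mathcal R}b_r(m)\to0$. Uniformly vanishing Rademacher complexity is sufficient.

**Theorem 4.4 (Characterization).** *For every family $\mathcal R$ of judges, the following are equivalent:*

1. *$\mathcal R$ is certified by mild shifts.*
2. *$\sup_{r\in\mathcal R}N_r(\delta)<\infty$ for every $\delta>0$.*

*If $\mathcal R$ is uniformly learnable, they are also equivalent to:*

3. *$\mathcal R$ is certified by all shifts.*

> **Implication.** For a uniformly learnable family, a communication lower bound produces models that match the reference's information arbitrarily well under every shift, yet lose a fixed amount of score. Bounded communication rules out such models.

### 4.3 The Precision Required for Certification

**Theorem 4.5 ($k$ answers).**

(a) *For $k\ge15$, some judge with at most $k$ answers satisfies $\omega_r^{\rm all}(2^{1-\sqrt k/10})\ge1/5$.*

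(b) *Let $k\ge2$ and $0<\delta\le1/2$. Every judge with at most $k$ answers satisfies $\omega_r(\varepsilon)\le\delta$ whenever*
$$\log(1/\varepsilon)\ \ge\ C\big(\sqrt k\,\log^2(1/\delta)+\delta^{-2}\log k\big).$$

> **Implication.** The transition is abrupt. The gap can be $1/5$ at precision $e^{-c\sqrt k}$, and is at most $k^{-1/4}$ at precision $e^{-C\sqrt k\log^2k}$.

Part (b) also bounds out-of-distribution scores. If $Q\le BP$, apply it to the judge $r(\tau(x),a)Q(x)/(BP(x))$ on $\mathcal X$. The gap under $Q$ is then at most $B\delta$.

The *Le Cam distance* between $W$ and $V$ is the least $\delta$ such that each channel can be post-processed to within total variation $\delta$ of the other, on every input.

**Theorem 4.6 ($n$ query types).** *For $n\ge2$ and $0<\varepsilon\le1/4$, each of the following is within absolute constant factors of*
$$\min\Big\{1,\ \frac{n}{\log(1/\varepsilon)}\Big\}:$$

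- *the supremum of $\omega_r(\varepsilon)$ over judges with $n$ types;*
- *the supremum of $\omega_r^{\rm all}(\varepsilon)$ over the same judges;*
- *the supremum of the Le Cam distance over channels with $n$ inputs satisfying $\sup_Q|I(Q,W)-I(Q,V)|\le\varepsilon$.*

> **Implication.** Exact mutual informations determine a channel up to post-processing. To certify all judges at once, however, the precision must be exponentially small in the number of queries.

## 5. Application to Concrete Judges and Shifts

**Accuracy and embedding scores.** Let $(e_z)_{z\in\mathcal Z}$ be unit vectors in a Euclidean space. The *cosine judge* is $r(z,a)=(1+\langle e_z,a\rangle)/2$.

**Corollary 5.1.**

(a) *The exact-match judges $r(z,a)=\mathbf 1\{z=a\}$, over all finite label sets, are certified by mild shifts.*

(b) *The cosine judges whose answers range over the whole unit sphere, in all dimensions, are certified by mild shifts.*

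(c) *The cosine judges whose answers range over arbitrary finite pools of unit vectors are not certified, even by all shifts.*

**Visual and textual shifts.** Let a query be a pair $x=(x_v,x_t)\in\{0,1\}^2$, with $P$ uniform. Consider the judge $r(x,0)=\mathbf 1\{x=00\}$, $r(x,1)=\mathbf 1\{x=11\}$. It is certified by mild shifts, by Theorem 4.5(b).

**Proposition 5.2.** *There is $c>0$ such that, for every $\varepsilon>0$, some model and reference have gap at least $c$ for this judge, while $|\mathrm{EMI}(Q_v\otimes Q_t)|\le\varepsilon$ for all marginals $Q_v,Q_t$.*

Certification therefore needs shifts that change the dependence between image and text.

## 6. Related Works

**Mutual information for evaluation.** We use the definitions of Oh et al. (2025), but none of their bounds. Their proofs rely on $|H(P)-H(Q)|\le4D_{\rm JS}(P\|Q)^{1/4}$, which fails for a point mass and a uniform law on a large alphabet. Tschannen et al. (2020) show that high mutual information need not give useful representations. McAllester and Stratos (2020) and Robertson and Koyejo (2026) study the sampling cost of certifying information. Our obstructions persist when information is known exactly.

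**Comparison of channels.** Blackwell (1953) and Le Cam (1964) compare channels by their value in decision problems. Raginsky (2011) and Nasser (2018) deduce closeness in information from closeness of channels. Dominance in information does not imply dominance in decisions (Körner and Marton, 1977; Rauh et al., 2017). Makur and Polyanskiy (2018) characterize the less noisy order by $\chi^2$-divergence, which corresponds to the second-order term in the proof of Lemma A.1. To our knowledge, neither the sharp converse in Theorem 4.6 nor a characterization of certifiable decision problems was previously known.

**Communication and approximation.** Our one-bit model is that of Acharya et al. (2020). The link between protocols and nuclear norms is standard (Linial and Shraibman, 2009). The exponent $\sqrt k$ comes from the approximate degree of OR (Nisan and Szegedy, 1994), and our lower bound adapts Razborov's (2003) spectral argument for set disjointness.

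We also borrow moment matching (Lepski et al., 1999), approximation on spheres (Newman and Shapiro, 1964) and the entropy sketch of Clifford and Cosma (2013). Lemma A.3 uses the minimax argument behind Pietsch domination. Proposition 5.2 exploits the failure of the Cramér–Wold theorem on algebraic hypersurfaces (Cuesta-Albertos et al., 2007).

## 7. Discussion

Whether stable EMI guarantees a judge's score depends on the communication needed to estimate that judge's optimal value.

**Practical implication.** Accuracy has a guarantee independent of the number of labels. Retrieval and grading with many acceptable answers have none. For such tasks, an observed correlation between EMI and judge scores must rely on further properties of the models or data.

**Limitation and future work.** Our results are worst-case statements about population information under covariate shift, and we report no experiments. We do not determine the optimal joint dependence on $k$ and $\delta$. We also do not characterize certification by all shifts for families that are not uniformly learnable.

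## References

- Acharya, Canonne, Tyagi (2020). Inference under information constraints II. *IEEE Trans. Inf. Theory.*
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Clifford, Cosma (2013). A simple sketching algorithm for entropy estimation over streaming data. *AISTATS.*
- Cuesta-Albertos, Fraiman, Ransford (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*
- Körner, Marton (1977). Comparison of two noisy channels. *Topics in Information Theory.*
- Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Linial, Shraibman (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms.*
- Makur, Polyanskiy (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory.*
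- McAllester, Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS.*
- Nair (2010). Capacity regions of two new classes of two-receiver broadcast channels. *IEEE Trans. Inf. Theory.*
- Nasser (2018). Continuity of channel parameters and operations under various DMC topologies. *Entropy.*
- Newman, Shapiro (1964). Jackson's theorem in higher dimensions. *On Approximation Theory.*
- Nisan, Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity.*
- Oh, Fang, Im, Du, Li (2025). Understanding multimodal LLMs under distribution shifts: an information-theoretic approach. *ICML.*
- Raginsky (2011). Shannon meets Blackwell and Le Cam. *ISIT.*
- Rauh, Banerjee, Olbrich, Jost, Bertschinger, Wolpert (2017). Coarse-graining and the Blackwell order. arXiv:1701.07602.
- Razborov (2003). Quantum communication complexity of symmetric predicates. *Izv. Math.*
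- Robertson, Koyejo (2026). Let's measure information step-by-step. *TMLR.*
- Tschannen, Djolonga, Rubenstein, Gelly, Lucic (2020). On mutual information maximization for representation learning. *ICLR.*
- Zheng et al. (2023). Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *NeurIPS.*

# Appendix A. Full Proofs

## A.1 Tools and constructions

Write $\mu(f)=\int f\,d\mu$ and $\varphi(t)=t\log t$, with $\varphi(0)=0$. For $|s|\le1$ and $D\ge1$,
$$\varphi(1+s)=s+\sum_{d\ge2}\frac{(-s)^d}{d(d-1)},\qquad \sum_{d>D}\frac1{d(d-1)}=\frac1D.\tag{1}$$

We use the following known facts.

- **(F1) Markov and Bernstein.** If $\deg T\le D$ and $|T|\le1$ on $[-1,1]$, then $|T'(t)|\le\min\{D^2,D/\sqrt{1-t^2}\}$ there. Every coefficient of $T$ has modulus at most $(1+\sqrt2)^D\le e^D$.
- **(F2) Moment matching.** Let a continuous $g$ on a compact interval have uniform distance at least $a$ from the polynomials of degree at most $D$. Then there are two finitely supported laws with equal moments up to order $D$ whose means of $g$ differ by at least $2a$.
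- **(F3) Clifford and Cosma (2013, Lemma 2.1).** There is a real random variable $\xi$ with $\mathbb Ee^{t\xi}=e^{\varphi(t)}$ for all $t\ge0$.
- **(F4) Gilbert–Varshamov, applied to the dual code.** There are $c_0>0$ and $n_0$ with the following property. For $n'\ge n_0$, some $\mathcal C\subseteq\{0,1\}^{n'}$ has $|\mathcal C|\le e^{n'/128}$, and any $\lceil c_0n'\rceil$ coordinates of a uniform element of $\mathcal C$ are independent fair bits.
- **(F5) Le Cam's randomization criterion.** The Le Cam distance is the supremum of the gap over all input laws and all judges with $\mathcal Z=\mathcal X$.
- **(F6) Grothendieck's inequality.** A Gram matrix of unit vectors is a linear combination of rank-one sign matrices whose coefficients have total modulus at most $2$.

**List instances.** Let $\nu_+,\nu_-$ be laws on $\mathcal Z^m$ with the same one-coordinate marginals, and put $\nu=\nu_+-\nu_-$. Draw $\mathbf z\sim\nu_+$ and an independent uniform $i\in[m]$. The query is $(z_i,i)$, its type is $z_i$, and the response is $\mathbf z$. This defines $P$ and $W$. Using $\nu_-$ defines the same $P$ and a channel $V$. Queries of probability zero are discarded.

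Set
$$\Psi(a_1,\dots,a_m)=\varphi\Big(\sum_ia_i\Big)-\sum_i\varphi(a_i),\qquad \Psi_q(\mathbf z)=\Psi\big(q(z_1,1),\dots,q(z_m,m)\big).$$
The function $\Psi$ is homogeneous of degree one, and $0\le\Psi(a)\le(\sum_ia_i)\log m$.

Under a shift $Q=qP$, the pair $(i,\mathbf z)$ has probability $\nu_\pm(\mathbf z)q(z_i,i)/m$. Hence $H(X|Y)=\nu_\pm(\Psi_q)/m$. With $\hat p$ the empirical law of $\mathbf z$,
$$\mathrm{EMI}(Q)=-\frac{\nu(\Psi_q)}m,\qquad S_r(P,W)-S_r(P,V)=\nu\big(v_r(\hat p)\big).\tag{2}$$

**Likelihood instances.** Let $\pi$ be a finitely supported law of a vector $L\in[1/2,3/2]^{\mathcal X}$ whose coordinates have mean one. Then $W_\pi(L|x)=\pi(L)L_x$ is a channel. With $\mathcal Z=\mathcal X$,
$$\begin{aligned}I(Q,W_\pi)&=\pi\Big(\sum_xQ(x)\varphi(L_x)-\varphi(\langle Q,L\rangle)\Big),\\ S_r(P,W_\pi)&=\pi\Big(\max_a\sum_xP(x)L_x\,r(x,a)\Big).\end{aligned}\tag{3}$$

**Tensor norm.** For $F:\mathcal Z^m\to\mathbb C$, let $\|F\|_\otimes$ be the infimum of $\sum_j|c_j|$ over representations $F=\sum_jc_j\prod_iu_{ji}(z_i)$ with complex $|u_{ji}|\le1$. This norm is submultiplicative under pointwise products. Splitting each $u_{ji}$ into real and imaginary parts gives, for real $F$,
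$$\big\|p\mapsto\mathbb E_{p^{\otimes m}}F\big\|_*\le4^m\|F\|_\otimes.\tag{4}$$

## A.2 Proof of Theorem 4.2

**Lemma A.1.** *Suppose $|\mathrm{EMID}(P,Q)|\le\varepsilon\le1$ for all mild $Q$. Let $\mu$ be the law of $p_Y$ under $W$ minus its law under $V$. Then $\mu$ annihilates affine functions, and $|\mu(f)|\le2\varepsilon^{1/14}\|f\|_*$ for every polynomial $f$.*

*Proof.* Both posteriors have the prior as their mean, which proves the first claim.

Fix $u:\mathcal Z\to[-1,1]$ with prior mean $\bar u$. Put $h=(u-\bar u)/2$ and $m_d=\mu(\langle h,p\rangle^d)$. Then $|m_d|\le2$ and $m_0=m_1=0$. The shift $Q_t=(1+t\,h\circ\tau)P$ is mild for $|t|\le1/2$. We have
$$I(Q,W)=\sum_xQ(x)D_{\rm KL}(W_x\|PW)-D_{\rm KL}(QW\|PW),\qquad \frac{Q_tW(y)}{PW(y)}=1+t\langle h,p_y\rangle.$$
So by (1), for some constant $b$,
$$\mathrm{EMID}(P,Q_t)=bt+\sum_{d\ge2}\frac{(-t)^dm_d}{d(d-1)}.$$

We claim that $|m_d|\le2d^2e^{2d}\sqrt\varepsilon$. Let $D=\lfloor\frac12\log(1/\varepsilon)\rfloor$. For $d>D$, the claim follows from $|m_d|\le2$. For $2\le d\le D$, truncate the series at degree $D$ and substitute $t=e^{-2}s$. On $|s|\le1$, the resulting polynomial is bounded by
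$$\varepsilon+2e^{-2D-2}/D\le2\varepsilon.$$
By (F1), its coefficients are at most $2\varepsilon e^D\le2\sqrt\varepsilon$ in modulus. This proves the claim.

Expanding $\langle u,p\rangle=\bar u+2\langle h,p\rangle$ now gives
$$|\mu(\langle u,p\rangle^d)|\le2d^2(1+2e^2)^d\sqrt\varepsilon.$$
For independent uniform signs $\sigma_i$, a product $\Pi=\prod_i\langle u_i,p\rangle$ satisfies
$$\Pi=\frac{d^d}{d!}\,\mathbb E\Big[\sigma_1\cdots\sigma_d\Big\langle\frac1d\sum_i\sigma_iu_i,\ p\Big\rangle^d\Big].$$
Since $d^d/d!\le e^d$ and $d^2\le2.1^d$, we obtain
$$|\mu(\Pi)|\le2\min\{1,128^d\sqrt\varepsilon\}\le2\,(128^d\sqrt\varepsilon)^{1/7}=2\cdot2^d\varepsilon^{1/14}.$$
Summing over a representation of $f$ finishes the proof. ∎

**Upper bound.** For any affine $\ell$ and polynomial $f$, the gap satisfies
$$|\mu(v_r)|\le2\|v_r-\ell-f\|_\infty+2\varepsilon^{1/14}\|f\|_*.$$
Take the infimum over $\ell$ and $f$.

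**Lemma A.2.** *For each $\eta>0$, there are laws $\mu_\pm$ on $\Delta(\mathcal Z)$ with equal means such that $\mu=\mu_+-\mu_-$ satisfies $\mu(v_r)=2\kappa_r(\eta)$ and $|\mu(f)|\le2\eta\|f\|_*$ for all polynomials $f$.*

*Proof.* The formula
$$\mathcal N(g)=\inf_{\ell,f}\big(\|g-\ell-f\|_\infty+\eta\|f\|_*\big)$$
defines a seminorm on continuous functions. It satisfies $\mathcal N(g)\le\|g\|_\infty$, $\mathcal N(\ell)=0$ and $\mathcal N(f)\le\eta\|f\|_*$.

By the Hahn–Banach and Riesz theorems, some signed measure $\Lambda$ has $\Lambda(v_r)=\kappa_r(\eta)$ and $|\Lambda(g)|\le\mathcal N(g)$ for all $g$. Its positive and negative parts have equal mass, at most $1/2$. Add the same point mass to $2\Lambda_+$ and $2\Lambda_-$ to make them probability measures. ∎

**Lower bound.** Take $\eta=\varepsilon/3$ and the list instance with $\nu_\pm=\int p^{\otimes m}d\mu_\pm(p)$. Let $Q=qP$ be mild, with $q=1$ on discarded queries. Put $\bar q=\frac1m\sum_iq(z_i,i)$. Then
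$$\frac{\Psi_q}m=\bar q\log m+\varphi(\bar q)-\frac1m\sum_i\varphi(q(z_i,i)).$$
The first and last terms are sums of one-coordinate functions, so $\nu$ annihilates them. Thus $\mathrm{EMI}(Q)=-\nu(\varphi(\bar q))$. In particular, $\mathrm{EMI}(P)=0$.

Given $p$, the variable $\bar q$ has variance at most $1/(4m)$. Its mean is $1+\langle h,p\rangle$, where $h(z)=\frac1m\sum_iq(z,i)-1$ satisfies $|h|\le1/2$. We have $0\le\varphi''\le2$ on $[1/2,3/2]$, and $\|\langle h,p\rangle^d\|_*\le1$. By (1) and Lemma A.2,
$$|\mathrm{EMI}(Q)|\le\big|\mu\big(\varphi(1+\langle h,p\rangle)\big)\big|+\frac1{4m}\le2\eta+\frac1{4m}.$$
This is at most $\varepsilon$ for large $m$. By (2) and dominated convergence, the gap tends to $\mu(v_r)=2\kappa_r(\eta)$ as $m\to\infty$. ∎

## A.3 Proof of Theorem 4.4

By Theorem 4.2, statement 1 is equivalent to
$$\sup_{r\in\mathcal R}\kappa_r(\eta)\to0\quad\text{as }\eta\to0.\tag{5}$$

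**Statement 2 implies (5).** Fix the public randomness of an $N$-player protocol, so that player $i$ sends $\beta_i(z_i)$. The expected output is
$$\sum_{b\in\{0,1\}^N}\hat v(b)\prod_i\langle\mathbf 1\{\beta_i=b_i\},p\rangle.$$
This has weight at most $4^N$. Averaging over the public randomness preserves the bound. Hence $\kappa_r(\eta)\le\delta+\eta\,4^{N_r(\delta)}$.

**(5) implies statement 2.** Suppose $\kappa_r(\eta)<\delta$, with $\eta,\delta\le1/2$. Then $v_r$ is within $\delta$ of some $\ell+\sum_jc_j\Pi_j$ with $\sum_j|c_j|2^{d_j}<\delta/\eta$. Dropping the terms of degree above $d=\lceil\log_2(1/\eta)\rceil$ costs at most $\delta$.

The affine part is $\|\ell\|_\infty$ times a product of degree one, and $\|\ell\|_\infty\le1+\delta+\delta/\eta$. So $v_r$ is within $2\delta$ of a combination of products of degree at most $d$, whose coefficients have total modulus $M\le4/\eta$.

Publicly choose one term, with probability proportional to the modulus of its coefficient. For each factor $\langle u_i,p\rangle$, a separate player sends a random sign with mean $u_i(z_i)$. Multiply these signs, the sign of the coefficient, and $M$. The result is an unbiased estimate of the combination, bounded by $M$.

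Average $\lceil M^2/\delta^2\rceil$ independent copies and clip to $[0,1]$. This gives
$$N_r(3\delta)\le d\,\big\lceil16/(\eta\delta)^2\big\rceil.$$

**Statement 1 implies statement 3** because $\omega_r^{\rm all}(\varepsilon)\le\omega_r(2\varepsilon)$.

For the converse, we must defeat shifts that concentrate on very rare queries. The next lemma does this.

**Lemma A.3 (Padding).** *Consider a list instance with $m\ge2$. Suppose that $0<\beta\le1$ and $|\nu(\prod_iu_i(z_i))|\le\beta$ for all $u_i:\mathcal Z\to[-1,1]$. Then there is an instance with half its gap and with*
$$\sup_Q|\mathrm{EMI}(Q)|\le34m^2\beta^{1/4}.$$

*Proof.* **Step 1: many shifts at once.** Let $q^1,\dots,q^J\ge0$ be functions on $\mathcal Z\times[m]$ with $\sum_jq^j\le1$. Put $G=\sum_j\Psi_{q^j}$, so $0\le G\le m^2$. We show that $|\nu(G)|\le17m^3\beta^{1/4}$.

Let $\gamma=\beta^{1/4}/(4m^2)$. With independent copies $\xi_j$ of the variable in (F3), define
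$$U_i(z)=\exp\sum_j\big[\gamma q^j(z,i)\xi_j-\varphi(\gamma q^j(z,i))\big].$$
By (F3) and the homogeneity of $\Psi$,
$$\mathbb E\prod_iU_i(z_i)=e^{\gamma G(\mathbf z)},\qquad \mathbb E\,U_i(z)^{2m}=\exp\Big(2m\gamma\log(2m)\sum_jq^j(z,i)\Big)\le e.$$

Truncate at $T=\beta^{-1/(2m)}$. Pointwise,
$$0\le\prod_iU_i-\prod_i\min\{U_i,T\}\le\sum_i(U_i/T)^m\prod_lU_l.$$
By Hölder's inequality, the right side has expectation at most $em\sqrt\beta$. For each value of the $\xi_j$, the truncated product has $\nu$-integral at most $T^m\beta=\sqrt\beta$ in modulus. Therefore $|\nu(e^{\gamma G})|\le4m\sqrt\beta$.

Finally, $\nu(1)=0$ and $0\le e^{\gamma G}-1-\gamma G\le\gamma^2m^4$. Hence
$$|\nu(G)|\le4m\sqrt\beta/\gamma+\gamma m^4\le17m^3\beta^{1/4}.$$

**Step 2: a dominating law.** Put $K=34m^3\beta^{1/4}$. Split any finite family $q^j\ge0$ according to the sign of $\nu(\Psi_{q^j})$. Step 1 and homogeneity give
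$$\sum_j|\nu(\Psi_{q^j})|\le K\max_x\sum_jq^j(x).$$
Apply this to $w_jq^j$ for probability vectors $w$. It shows that the finite game with payoff $|\nu(\Psi_{q^j})|-Kq^j(x)$, maximized over $j$ and minimized over $x$, has value at most zero. By the minimax theorem, some law $\lambda$ on $\mathcal Z\times[m]$ satisfies
$$|\nu(\Psi_q)|\le K\langle\lambda,q\rangle\tag{6}$$
for every $q$ in the family. By compactness of the simplex, one $\lambda$ satisfies (6) for all $q\ge0$.

**Step 3: padding.** With probability $1/2$, run the list instance. Otherwise, draw the query from $\lambda$ and let both channels reveal it exactly, using new response symbols. This halves the gap.

The new query law is $P'=(P+\lambda)/2$, so every shift $Q=qP'$ has $\langle\lambda,q\rangle\le2$. The new responses contribute no conditional entropy. Thus $\mathrm{EMI}(Q)=-\nu(\Psi_q)/(2m)$, and (6) bounds its modulus by $K/m$. ∎

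**Statement 3 implies (5) for uniformly learnable families.** Take $\mu_\pm$ from Lemma A.2 and $\nu_\pm=\int p^{\otimes m}d\mu_\pm$. Lemma A.3 applies with $\beta=2^{m+1}\eta$, provided this is at most one.

By convexity, $\mathbb Ev_r(\hat p_m)-v_r(p)\in[0,b_r(m)]$. So the list instance has gap at least $2\kappa_r(\eta)-b_r(m)$, and
$$\kappa_r(\eta)\le\tfrac12b_r(m)+\omega_r^{\rm all}\big(34m^2(2^{m+1}\eta)^{1/4}\big).$$
Take the supremum over $r$, let $\eta\to0$, and then let $m\to\infty$. ∎

## A.4 Proof of Theorem 4.5

**Part (a).** Let $s=\lfloor k/3\rfloor\ge5$. Take
$$\mathcal Z=[3]^s,\qquad\mathcal A=[s]\times[3],\qquad r(z,(j,b))=\mathbf 1\{z_j=b\}.$$
For a list $(z,z')$ of length two, $v_r(\hat p)$ equals $1$ if the strings agree in some coordinate, and $1/2$ otherwise.

For $t\in[0,2/3]$, let $\nu_t$ draw the coordinate pairs $(z_j,z'_j)$ independently. Each is a uniform equal pair with probability $t$, and a uniform unequal pair otherwise. Both marginals are uniform, and
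$$\nu_t(v_r(\hat p))=1-\tfrac12(1-t)^s.$$
The one-coordinate transition matrix has eigenvalues $1,\rho,\rho$, where $\rho=(3t-1)/2\in[-1/2,1/2]$. Its eigenspaces can be chosen independently of $t$. Hence there is a fixed orthogonal decomposition $f=\sum_jf^{=j}$, for the uniform measure on $\mathcal Z$, with
$$\nu_t(f\otimes g)=\sum_{j=0}^s\rho^j\langle f^{=j},g^{=j}\rangle.\tag{7}$$

Let $D=\lfloor\sqrt s/5\rfloor$. Suppose a polynomial $T$ of degree at most $D$ is within $1/5$ of $(1-t)^s$ on $[0,2/3]$. Then
$$T(0)-T(3/s)\ge1-e^{-3}-2/5>1/2,$$
so $|T'|>s/6$ somewhere. But (F1), rescaled to this interval, gives $|T'|\le3D^2\cdot\frac65<s/6$. So no such $T$ exists.

By (F2), there are two laws of $t$ with equal moments up to order $D$ whose means of $(1-t)^s$ differ by at least $2/5$. Let $\nu_\pm$ be the corresponding mixtures of $\nu_t$. Their list instance has gap at least $1/5$. The terms $j\le D$ in (7) cancel, so
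$$|\nu(f\otimes g)|\le2^{-D}\|f\|_2\|g\|_2\le2^{-D-1}\big(\|f\|_2^2+\|g\|_2^2\big).\tag{8}$$

Next,
$$\Psi(a,b)=\int_0^\infty(1-e^{-wa})(1-e^{-wb})\,\frac{dw}{w^2}.$$
Indeed, both sides vanish on the axes and have mixed derivative $1/(a+b)$. Apply (8) under this integral and use $\Psi(a,a)=2a\log2$. Every shift $Q=qP$ satisfies $\mathbb E[q(z,1)+q(z,2)]=2$ for uniform $z$. Hence $|\nu(\Psi_q)|\le2^{1-D}\log2$.

By (2) and $s\ge k/4$,
$$|\mathrm{EMI}(Q)|\le2^{-D}\le2^{1-\sqrt k/10}.$$

**Part (b).** It suffices to prove $\omega_r(\varepsilon)\le7\delta$ when $1/\delta\ge2$ is an integer, and then rescale $\delta$.

Let $m=\lceil\delta^{-2}\log k\rceil$ and $\hat r_a=\frac1m\sum_ir(z_i,a)$. Hoeffding's maximal inequality gives $b_r(m)\le\sqrt{\log k/(2m)}\le\delta$. We approximate $\max_a\hat r_a$ by a function of small tensor norm.

For $t\in\{0,\delta,\dots,1-\delta\}$, let $g_t$ be $0$ on $[0,t]$, $1$ on $[t+\delta,1]$, and linear in between. Its even $2$-periodic extension is $1/\delta$-Lipschitz. By Parseval and Cauchy–Schwarz, its Fourier coefficients have total modulus at most $C/\delta$. Each Fourier character evaluated at $\hat r_a$ is a product of unimodular functions of the $z_i$. Therefore
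$$\sigma_t=\frac1k\sum_ag_t(\hat r_a)\in[0,1]\qquad\text{satisfies}\qquad\|\sigma_t\|_\otimes\le C/\delta.$$
Moreover, $\sigma_t=0$ if $\max_a\hat r_a\le t$, and $\sigma_t\ge1/k$ if $\max_a\hat r_a\ge t+\delta$.

Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil C\sqrt k\log(1/\delta)\rceil$. Then $T_D(1+1/k)\ge\frac12(1+\sqrt{2/k})^D\ge1/\delta$. Define
$$R(\sigma)=1-\frac{T_D(1+1/k-\sigma)}{T_D(1+1/k)}.$$
We have $R(0)=0$, $0\le R\le1$ on $[0,1/k]$, and $|R-1|\le\delta$ on $[1/k,1]$. At most one threshold has $t<\max_a\hat r_a<t+\delta$. It follows that $F=\delta\sum_tR(\sigma_t)$ is within $2\delta$ of $\max_a\hat r_a$.

The coefficients of $T_D$ have total modulus at most $3^D$, so $\|F\|_\otimes\le(C/\delta)^D$. The polynomial $p\mapsto\mathbb E_{p^{\otimes m}}F$ is within $3\delta$ of $v_r$. By (4) and Theorem 4.2,
$$\omega_r(\varepsilon)\le6\delta+2\cdot4^m(C/\delta)^D\varepsilon^{1/14}.$$
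The hypothesis on $\varepsilon$ makes the last term at most $\delta$. ∎

## A.5 Proof of Theorem 4.6

We prove the upper bound for $\omega_r$, and the lower bound for $\omega_r^{\rm all}$ using instances with $\mathcal X=\mathcal Z$. All three claims then follow from $\omega_r^{\rm all}(\varepsilon)\le\omega_r(2\varepsilon)$ and (F5). In applying (F5), restrict each input law to its support.

**Upper bound: approximation.** On the unit sphere of $\mathbb R^n$, put $g(u)=v_r(u_1^2,\dots,u_n^2)$. Then
$$|g(u)-g(u')|\le\tfrac12\sum_z|u_z^2-u_z'^2|\le\|u-u'\|_2\le\theta,$$
where $\theta$ is the angle between $u$ and $u'$. For an integer $M\ge1$, consider the kernel
$$K(\theta)=\Big(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\Big)^{2n}.$$
It is a polynomial of degree $n(M-1)$ in $\cos\theta$. We have $K\ge0.9^n$ on $[0,1/M]$, and $K\le(\pi/(M\theta))^{2n}$ on $(0,\pi]$. Hence
$$\int_0^\pi K\sin^{n-2}\theta\,d\theta\ge\frac{(1.8/\pi)^n}{nM^{n-1}},\qquad \int_{\{20/M\le\theta\le\pi\}}\theta K\sin^{n-2}\theta\,d\theta\le\frac{(\pi^2/20)^n}{nM^n}.$$
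Since $\pi^3<36$, the mean angle under the normalized kernel is at most $21/M$.

Convolve $g$ with this kernel. The result is a polynomial in $u$ that is even in each coordinate. It is therefore a polynomial $f$ in $p=(u_z^2)_z$. On the simplex, $0\le f\le1$ and $|f-v_r|\le21/M$. Using $\sum_zp(z)=1$, make $f$ homogeneous of degree $d=nM$.

**Upper bound: weight.** By polarization, $f(p)=\mathbb E_{p^{\otimes d}}F$, where
$$F(\mathbf z)=\frac1{d!}\sum_{S\subseteq[d]}(-1)^{d-|S|}f\Big(\sum_{i\in S}\mathbf 1_{z_i}\Big),\qquad |F|\le(2e)^d.$$
The function $F$ depends only on the histogram of $\mathbf z$, and there are at most $2^{n+d}\le4^d$ histograms.

Let $\zeta_z$ be independent uniform $(d+1)$-th roots of unity. The indicator of the histogram $\alpha$ equals $\mathbb E[\prod_z\zeta_z^{-\alpha_z}\prod_i\zeta_{z_i}]$, so it has tensor norm at most one. By (4), $\|f\|_*\le(32e)^d\le e^{5d}$. Theorem 4.2 gives
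$$\omega_r(\varepsilon)\le42/M+2e^{5nM}\varepsilon^{1/14}.$$
Take $M=\lfloor\log(1/\varepsilon)/(84n)\rfloor$. If $M\ge1$, the right side is at most $44/M$. Otherwise, use $\omega_r\le1$.

**Lower bound: one coordinate.** For an integer $M\ge1$, let $s=1/(4M)$ and $h(t)=(s-|t|)_+$. Suppose a polynomial $T$ of degree at most $M$ is within $s/4$ of $h$ on $[-1,1]$. Then $T(0)-T(s)\ge s/2$. But on $[0,s]$, (F1) gives
$$|T'|\le\frac{M\cdot5s/4}{\sqrt{1-s^2}}<\frac12,$$
a contradiction.

By (F2), there are finitely supported laws $\alpha_0,\alpha_1$ with equal moments up to order $M$ and $\alpha_0(h)-\alpha_1(h)=2\gamma\ge s/2$. Symmetrize them, so that both have mean zero. Put
$$\bar h=\tfrac12\big(\alpha_0(h)+\alpha_1(h)\big),\qquad f_0(t)=\max\{|t|,s\}-\bar h,\qquad f_1(t)=|t|.$$
Then $\tilde h=f_0-f_1=h-\bar h$ satisfies $|\tilde h|\le s$ and $\alpha_b(\tilde h)=(-1)^b\gamma$. Each $f_b$ is a maximum of affine pieces with slopes in $[-1,1]$ and intercepts in $[-s,s]$.

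**Lower bound: many coordinates.** Let $n'=\lfloor n/2\rfloor$, and first suppose $n'\ge n_0$. Take $\mathcal C$ from (F4). Draw a string $b$, and then independent coordinates $w_i\sim\alpha_{b_i}$. Let $\pi_+$ be the law of $w$ when $b$ is uniform on $\mathcal C$, and $\pi_-$ its law when $b$ is uniform on $\{0,1\}^{n'}$.

Use the likelihood instance with $\mathcal X=[n']\times\{\pm1\}$, uniform $P$, and $L_{(i,\sigma)}=1+\sigma w_i/2$. An answer specifies some $b\in\mathcal C$ and, for each $i$, an affine piece $a_it+a_i'$ of $f_{b_i}$. Its reward on $(i,\sigma)$ is $\frac12+(2\sigma a_i+a_i')/6\in[0,1]$. By (3), the two scores are
$$\frac12+\frac1{6n'}\,\pi_\pm\Big(\sum_i\frac{f_0(w_i)+f_1(w_i)}2+\frac12\max_{b\in\mathcal C}\sum_i(-1)^{b_i}\tilde h(w_i)\Big).$$

The first sum has the same mean under both laws. Under $\pi_+$, choosing the generating codeword shows that the maximum has mean at least $\gamma n'\ge sn'/4$. Under $\pi_-$, the variables $\tilde h(w_i)$ are independent and centered, so that mean is at most $s\sqrt{2n'\log|\mathcal C|}\le sn'/8$. The gap is therefore at least $s/96$.

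Let $D=\lceil c_0n'\rceil M$. A monomial of degree at most $D$ has at most $\lceil c_0n'\rceil$ exponents above $M$. Its conditional mean depends only on those coordinates of $b$. So $\pi_+$ and $\pi_-$ have equal moments up to order $D$.

If $n'<n_0$, use a single coordinate instead, with $\pi_+=\alpha_0$ and $\pi_-=\alpha_1$. One of the choices $\mathcal C=\{0\}$ and $\mathcal C=\{1\}$ gives gap at least $\gamma/6$. Moments agree up to order $D=M$.

In both cases, $D\ge cnM$ and the gap is at least $c/M$. Expand (3) using (1). Terms of degree at most $D$ cancel, and every argument of $\varphi$ lies in $[1/2,3/2]$. Hence $|\mathrm{EMI}(Q)|\le2^{1-D}$ for every $Q$.

Choose $M=\lceil C\log(1/\varepsilon)/n\rceil$. Duplicating queries brings their number to exactly $n$ without changing either bound. ∎

## A.6 Proofs for Section 5

**Proof of Corollary 5.1.** (a) Here $v_r(p)=\max_zp(z)$. For an integer $t\ge2$,
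$$v_r\le\Big(\sum_zp(z)^t\Big)^{1/t}\le v_r^{1-1/t}\le v_r+1/t.$$
Let $\sigma_1,\dots,\sigma_{t-1}$ be independent uniform sign functions on $\mathcal Z$, and let $\sigma_t$ be their product. Then $\sum_zp(z)^t=\mathbb E\prod_{i\le t}\langle\sigma_i,p\rangle$, which has weight at most $2^t$.

Approximate the $t$-th root on $[0,1]$ by a polynomial. By submultiplicativity, $v_r$ has approximants of any fixed accuracy with weight bounded independently of $\mathcal Z$. So (5) holds.

(b) Here $v_r(p)=(1+\|\sum_zp(z)e_z\|)/2$. By (F6), $\|\sum_zp(z)e_z\|^2$ has weight at most $8$. Approximate the square root and conclude as in (a).

(c) Use the instance from Theorem 4.5(a). Make each query $(z,i)$ its own type, with orthonormal embeddings. Let the pool contain $(e_{(z,1)}+e_{(z',2)})/\sqrt2$ for every pair $z,z'$ that agree in some coordinate.

Given the response $(z,z')$, the best expected inner product is $1/\sqrt2$ if they agree somewhere, and $1/(2\sqrt2)$ otherwise. The gap is thus at least $1/(10\sqrt2)$, while $\sup_Q|\mathrm{EMI}(Q)|\to0$ as $k\to\infty$. ∎

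**Proof of Proposition 5.2.** Index the coordinates of $w\in[-1,1]^4$ by $\{0,1\}^2$. Put
$$\rho(w)=\prod_x(1-w_x^2)^2,\qquad\mathcal D=\partial_{00}\partial_{11}-\partial_{01}\partial_{10}.$$
Integration by parts gives $\int g\,\mathcal D\rho=\int\rho\,\mathcal Dg$ for smooth $g$.

A product law $Q$ satisfies $Q_{00}Q_{11}=Q_{01}Q_{10}$. So $\mathcal D$ annihilates every smooth function of $\langle Q,w\rangle$. This includes functions of a single coordinate, since point masses are product laws.

For a small fixed $a>0$, the densities $\pi_\pm=\frac1{16}\pm a\,\mathcal D\rho$ therefore define probability laws with mean zero. Set $L_x=1+w_x/2$. The information expressions in (3) agree for every product $Q$. The score expressions differ by
$$\frac a8\int|w_{00}-w_{11}|\,\mathcal D\rho\,dw=-\frac a4\int\rho\big|_{w_{11}=w_{00}}\,dw_{00}\,dw_{01}\,dw_{10}\ \ne\ 0.$$

To obtain finite response sets, replace $w$ under each law by its conditional mean in a cell of a fine grid. The means remain zero. By uniform continuity, both expressions in (3) change by an arbitrarily small amount, uniformly in $Q$. ∎
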